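# Block stencils of staggered DG type for the pressure equation: spectral accuracy, conditioning and barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a uniform Cartesian grid, the staggered discontinuous Galerkin (DG) method of degree $p$ builds its pressure matrix, dimension by dimension, from a real, symmetric, nonnegative, block tridiagonal Toeplitz operator with blocks of size $p+1$. We ask how well an operator with this structure can reproduce the spectrum of $-d^2/dx^2$.

For every $p$ we construct one whose lowest eigenvalue function has order of accuracy $(p+1)(p+2)$. The lowest tenth of its eigenvalue functions have error at most $Ce^{-cp^2}$, and all of them have relative error $O(1/p)$. Its Toeplitz matrices with $n$ cells per direction have condition number at most $\frac{\pi^2}{4}(p+1)^2(n+1)^2$ in every dimension. Conversely, for $p\ge1$, no operator with this structure has order above $p(p+5)$, or error below $e^{-Cp^2}$ on the lowest tenth. The results concern constant coefficients, and the accuracy statements do not cover boundary closures.

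## 1. Introduction

In semi-implicit methods for the incompressible Navier–Stokes equations
$$\nabla\cdot\mathbf v=0,\qquad \partial_t\mathbf v+\nabla\cdot(\mathbf v\otimes\mathbf v)+\nabla\mathsf p=\nu\Delta\mathbf v,$$
much of the cost of a time step comes from a discrete Laplacian acting on the pressure. Ideally this matrix is symmetric, well conditioned and accurate, and it couples only cells that share a face.

The staggered DG method of Fambri and Dumbser [9] has this symmetry and this stencil. Dumbser, Fambri, Furci, Mazza, Serra-Capizzano and Tavelli [8] studied its pressure matrix through the associated matrix-valued symbol. For degree $p=2$ in two dimensions, they described the eigenvalue functions and found that the lowest one has a zero of order two. Their forecast for the conjugate gradient method assumes a condition number close to $c(p+1)^2n^2$. Later work treats multigrid solvers [5] and related staggered systems [15].

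Here we keep the stencil, the block size, the symmetry and the staggered factorization, and let the entries of the blocks vary. How good can the spectrum then be?

For piecewise polynomial methods, dispersion analysis gives orders $2p+O(1)$, also after tuning fluxes or quadrature [1–4]. With a fixed, sufficiently large number of unknowns per wavelength, the error decays like $e^{-cp}$ [1, 2]. Block finite differences can also gain a few orders [6]. Order barriers have been studied for advection schemes with two or three time levels [13, 14], and for Hermite-type schemes [17]. To our knowledge, the published orders for the Laplacian on a fixed block stencil grow only linearly with the block size.

We show that the best order is $p^2+O(p)$, and that the best error on the lowest tenth of the spectrum is $e^{-\Theta(p^2)}$. A single family of symbols attains both. It also satisfies the condition number estimate used in [8], with $c$ independent of $p$. For the $9\times9$ blocks of [8], the order rises from $6$ to $12$.

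The characteristic polynomial of our symbol is a Hermite–Padé approximant. The difficulty is that its roots must be real and nonnegative at every frequency, and the approximant of maximal order fails this requirement. We give up $p$ order conditions and impose instead one condition on each of $p$ successive divided differences. A monotonicity property then passes from each divided difference to the next and locates all the roots.

Two ingredients are borrowed. The counting of zeros is the standard one for Nikishin systems [10, 16]. The passage from a real-rooted polynomial to a Hermitian matrix adapts the factorization method used in [11] for determinantal representations of Helton–Vinnikov type [12].

Section 2 recalls the structure of the scheme. Section 3 states and proves the results. Section 4 translates spectral order into consistency and gives examples, and Section 5 lists what remains open.

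## 2. Overview

Put $s=p+1$ and take cells of unit length. In one dimension, the staggered gradient on the dual cell between cells $j$ and $j+1$ is $R\mathbf p_{j+1}-L\mathbf p_j$, where $R,L$ are real $s\times s$ matrices. We use orthonormal local bases, so the mass matrices are identities. Eliminating the velocity gives
$$(K\mathbf p)_j=f_{-1}\mathbf p_{j-1}+f_0\mathbf p_j+f_1\mathbf p_{j+1},$$
with symbol
$$f(\theta)=f_{-1}e^{-i\theta}+f_0+f_1e^{i\theta}=(e^{i\theta}R-L)^*(e^{i\theta}R-L).\tag{2.1}$$
In $k$ dimensions the symbol is the Kronecker sum
$$f^{[k]}(\theta_1,\dots,\theta_k)=\sum_{j=1}^k I\otimes\cdots\otimes f(\theta_j)\otimes\cdots\otimes I.\tag{2.2}$$
It has $2k+1$ Fourier coefficients, each of size $(p+1)^k$. We write $T_n(f^{[k]})$ for its Toeplitz matrix with $n$ cells in each direction.

For $\theta\in[0,\pi]$, arrange the numbers $|\theta+2\pi j|$, $j\in\mathbb Z$, as
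$$\omega_1(\theta)\le\omega_2(\theta)\le\cdots,\qquad (l-1)\pi\le\omega_l(\theta)\le l\pi .$$
The eigenvalues of $-d^2/dx^2$ under the condition $u(x+1)=e^{i\theta}u(x)$ are the $\omega_l(\theta)^2$. These are the quantities that the eigenvalues of $f(\theta)$ should approximate.

## 3. Spectral analysis

### 3.1. Problem setting

**Definition 1.** Let $\mathcal F_s$ be the set of symbols $f(\theta)=f_{-1}e^{-i\theta}+f_0+f_1e^{i\theta}$ that have real $s\times s$ coefficients and are Hermitian nonnegative definite for real $\theta$. Denote the eigenvalues of $f(\theta)$ by $\lambda_1(\theta)\le\dots\le\lambda_s(\theta)$.

We say that $f$ *has order* $q$ if $f(\theta)$ has an eigenvalue $\theta^2+O(|\theta|^{q+2})$ as $\theta\to0$. We also put
$$\varepsilon(f)=\max\{|\lambda_l(\theta)-\omega_l(\theta)^2|:\ 0\le\theta\le\pi,\ 1\le l\le\lceil s/10\rceil\}.$$

The functions $\lambda_l$ are even, because $f(-\theta)=f(\theta)^T$. Let
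$$\Lambda(x)=4\arcsin^2\sqrt x=\sum_{j\ge1}a_jx^j,\qquad a_j=\frac{2\cdot4^j}{j^2\binom{2j}{j}},\qquad S_r(x)=\sum_{j=1}^ra_jx^j .$$
If $x=\sin^2(\theta/2)$ and $|\theta|\le\pi$, then $\Lambda(x)=\theta^2$, and $S_r(x)$ is the symbol of the centered difference formula with $2r+1$ points. Below, $c$ and $C$ are positive absolute constants.

**Theorem 1.** *For every $s\ge1$ there is $f\in\mathcal F_s$ of the form (2.1), with real $R$ and $L$, such that the following hold for $0\le\theta\le\pi$.*

*(a) $S_{s(s+1)/2}(\sin^2(\theta/2))\le\lambda_1(\theta)\le\theta^2$. In particular, $f$ has order $s(s+1)$.*

*(b) $(l-1)^2\pi^2\le\lambda_l(\theta)\le l^2\pi^2$ for $1\le l\le s$.*

*(c) $\varepsilon(f)\le Ce^{-cs^2}$, and $|\lambda_l(\theta)-\omega_l(\theta)^2|\le (C/s)\,\omega_l(\theta)^2$ for $1\le l\le s$.*

*(d) For all $n,k\ge1$, the matrix $T_n(f^{[k]})$ is positive definite, with condition number at most $\frac{\pi^2}{4}s^2(n+1)^2$.*

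By (a), the lowest eigenvalue function is at least as accurate, at every frequency, as the centered formula that spans $s(s+1)+1$ cells.

**Theorem 2.** *Let $s\ge2$ and $f\in\mathcal F_s$.*

*(a) If $f$ has order $q$, then $q\le s^2+3s-4$.*

*(b) $\varepsilon(f)\ge e^{-Cs^2}$.*

### 3.2. Background and definitions

We use three classical results.

- **Matrix Fejér–Riesz theorem** (see [7]). Let $H(z)=\sum_{|j|\le d}H_jz^j$ be nonnegative definite on $|z|=1$, with $\det H\not\equiv0$. Then $H=Y^*Y$ on $|z|=1$, where $Y$ is a square matrix polynomial of degree at most $d$ that is invertible for $|z|<1$. The factor is unique if $Y(0)$ is required to be positive definite. By uniqueness, it has real coefficients when $H$ does.
- **Bernstein's inequalities.** If a scalar or matrix trigonometric polynomial $g$ of degree $d$ is bounded by $B$ on $\mathbb R$, then $\|g'\|\le dB$ on $\mathbb R$ and $\|g(\zeta)\|\le Be^{d|\operatorname{Im}\zeta|}$ on $\mathbb C$.
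- **Two-constants theorem**, in the following special case. There is $\gamma>0$ such that a function analytic and bounded by $1$ in $|\zeta|<4$, and bounded by $\epsilon\le1$ on $[-\frac1{10},\frac1{10}]$, is bounded by $\epsilon^\gamma$ in $|\zeta|\le2$.

The function $\Lambda$ is analytic in $\mathbb C\setminus[1,\infty)$ and maps $(-\infty,1]$ increasingly onto $(-\infty,\pi^2]$. It equals $\pi^2+O(|1-x|^{1/2})$ near $1$ and is $O(\log^2|x|)$ at infinity. For $y>1$, put $\tau=\tau(y)=2\operatorname{arccosh}\sqrt y$. Then
$$\Lambda(y\pm i0)=(\pi\pm i\tau)^2,\qquad\Lambda(1-y)=-\tau^2.\tag{3.1}$$

**Definition 2.** Let $\mathcal P_m$ be the space of real polynomials $P(\lambda,x)$ of total degree at most $m$. Put $u_P(x)=P(\Lambda(x),x)$, and define $WP$ by
$$(WP)(\omega^2,x)=\frac{P((\pi-\omega)^2,1-x)-P((\pi+\omega)^2,1-x)}{2\pi\omega}.\tag{3.2}$$

In the first variable, $W$ is a rescaled Wilson divided difference. Since $W\lambda^j=-2j\lambda^{j-1}+\cdots$, it maps $\mathcal P_m$ into $\mathcal P_{m-1}$, and $WP=0$ only if $P$ is independent of $\lambda$.

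For $P\in\mathcal P_m$ we have $u_P=O(|x|^m)$ at infinity. If $P\neq0$, then $u_P\not\equiv0$, because $\Lambda$ is transcendental. We count zeros of $u_P$ in $(-\infty,1)$ with multiplicity, and a zero at $x=1$ once.

**Lemma 1.** *Let $Q$ be a real polynomial whose zeros are among the zeros of $u_P$ in $(-\infty,1]$. Suppose that $u_P/Q=O(|x|^{-\ell-1/2})$ at infinity, for an integer $\ell\ge0$. Then*
$$\frac{u_P(t)}{Q(t)}=-\int_1^\infty\frac{u_{WP}(1-y)}{Q(y)}\,\frac{\tau\,dy}{y-t}\qquad(t<1),\tag{3.3}$$
$$\int_1^\infty y^j\,\frac{u_{WP}(1-y)}{Q(y)}\,\tau\,dy=0\qquad(0\le j<\ell).\tag{3.4}$$

*Proof.* By (3.1) and (3.2), $\operatorname{Im}u_P(y+i0)=-\pi\tau\,u_{WP}(1-y)$. The function $u_P/Q$ is analytic off $[1,\infty)$ and is $O(|1-x|^{-1/2})$ near $1$. Apply Cauchy's formula to $u_P/Q$, and Cauchy's theorem to $x^ju_P/Q$, on a keyhole contour. The contributions of both circles tend to zero. ∎

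**Lemma 2.** *Let $0\ne P\in\mathcal P_m$. If $u_P$ has at least $Z\ge m+1$ zeros in $(-\infty,1]$, then $WP\ne0$, and $u_{WP}$ changes sign at least $Z-m-1$ times in $(-\infty,0)$. Consequently, $u_P$ has at most*
$$d_m=m(m+3)/2$$
*zeros in $(-\infty,1]$.*

*Proof.* If $WP=0$, then $u_P$ is a nonzero polynomial of degree at most $m$, so it cannot have $Z$ zeros. Now apply (3.4) with $\deg Q=Z$ and $\ell=Z-m-1$. A nonzero continuous function orthogonal to all polynomials of degree less than $\ell$ changes sign at least $\ell$ times. The last assertion follows by induction from $d_0=0$ and $d_m=d_{m-1}+m+1$. ∎

The next lemma collects standard properties of functions of the second kind.

**Lemma 3.** *Let $\sigma$ be a positive measure on $[1,\infty)$, with infinite support and finite moments up to order $2r$. For $j\le r$, let $\Pi_j$ be its orthogonal polynomial of degree $j$, chosen positive on $(-\infty,1)$, with $\Pi_0=1$. Put*
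$$E_j(t)=\int\frac{\Pi_j(y)}{y-t}\,d\sigma(y).$$
*Then, on $(-\infty,1)$, we have $0<E_r\le\Pi_rE_0$, and $E_r/E_0$ is nondecreasing.*

*Proof.* Orthogonality to $(\Pi_j(y)-\Pi_j(t))/(y-t)$ gives
$$\Pi_j(t)E_j(t)=\int\frac{\Pi_j(y)^2}{y-t}\,d\sigma(y).$$
Hence $E_j>0$, and $E_j(t)\sim c_j|t|^{-j-1}$ as $t\to-\infty$, with $c_j>0$. The Cauchy–Schwarz inequality gives $E_r^2\le E_0\,\Pi_rE_r$, which proves the first claim.

Suppose that $E_j/E_{j-1}$ takes the same value $b$ at two points $t_1\ne t_2$. Then $D=\Pi_j-b\Pi_{j-1}$ is orthogonal to $1/(y-t_1)$, to $1/(y-t_2)$, and to all polynomials of degree at most $j-2$. By partial fractions it is orthogonal to $D/((y-t_1)(y-t_2))$, which is impossible.

So $E_j/E_{j-1}$ is continuous, injective and positive, and it tends to $0$ at $-\infty$. It is therefore increasing. Multiply these ratios over $1\le j\le r$. ∎

### 3.3. Analysis of the characteristic polynomial

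Put $r_m=m(m+1)/2$. Given $P_s\in\mathcal P_s$, write $P_{m-1}=WP_m$ and $u_m=u_{P_m}$. We impose the conditions
$$u_s(x)=O(x^{r_s+1})\quad(x\to0),\qquad u_m(1)=0\quad(1\le m\le s-1).\tag{3.5}$$
These are $r_s+s$ homogeneous linear equations, and $\dim\mathcal P_s=r_s+s+1$. Fix a nonzero solution.

Set $e_s=0$, and $e_m=1$ for $1\le m<s$. Starting from $Q_s=x^{r_s}$, we define monic polynomials $Q_m$ of degree $r_m$.

Suppose that $m\geq1$, that $P_m\ne0$, and that $u_m$ vanishes at the $r_m+1$ zeros of $(x-e_m)Q_m$. By Lemma 2, $P_{m-1}\ne0$, and $u_{m-1}$ has at least $r_m-m=r_{m-1}$ distinct negative zeros. Take $r_{m-1}$ of them as the zeros of $Q_{m-1}$. By (3.5), this step can be repeated down to $Q_0=1$.

In particular $P_0$ is a nonzero constant, and we normalize so that $P_0=1$. The coefficient of $\lambda^s$ in $P_s$ is then a nonzero constant. For $m\ge1$, the polynomial $Q_m$ is positive and strictly increasing on $(0,\infty)$. Put $g_m=u_m/Q_m$.

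**Proposition 1.** *For $0\le m\le s$ and every $x\in(0,1)$, the following hold.*

*(i) $P_m(\lambda,x)$ is nonincreasing in $\lambda$ for $\lambda\le\pi^2$.*

*(ii) $(-1)^jP_m(j^2\pi^2,x)>0$ for $0\le j\le m$.*

*(iii) If $m<s$, then $g_m>0$ on $(-\infty,1)$, and $t\mapsto P_m(\Lambda(t),x)/g_m(t)$ is nonincreasing on $(-\infty,x]$.*

*Proof.* The case $m=0$ is immediate. Let $1\le m\le s$, assume the statement for $m-1$, and fix $x\in(0,1)$. Write $e=e_m$ and
$$\Pi(y)=Q_{m-1}(1-y),\qquad w(y)=\frac{g_{m-1}(1-y)}{Q_m(y)},\qquad d\sigma=w\,\frac{\tau\,dy}{y-e}\ \text{ on }(1,\infty).$$

*Step 1: a formula for $g_m$.* By (iii) for $m-1$, the measure $\sigma$ is positive. Its density is integrable at $1$, and $w=O(y^{-2r_{m-1}-1})$ at infinity. So its moments up to order $2r_{m-1}$ are finite.

Apply Lemma 1 to $P_m$, with $Q(t)=(t-e)Q_m(t)$ and $\ell=r_{m-1}$. By (3.4), $\Pi$ is the orthogonal polynomial of degree $r_{m-1}$ for $\sigma$, and it is positive on $(-\infty,1]$. By (3.3),
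$$g_m(t)=(e-t)E(t),\qquad E(t)=\int\frac{\Pi\,d\sigma}{y-t}.\tag{3.6}$$
Lemma 3 shows that $0<E\le\Pi E_0$ and that $E_0/E$ is nonincreasing.

*Step 2: freezing the second variable.* Put
$$\varphi(t)=P_m(\Lambda(t),x),\qquad\psi(y)=P_{m-1}(\Lambda(1-y),1-x).$$
Use (iii) for $m-1$ at the point $1-x$. It says that $\psi(y)/g_{m-1}(1-y)$ is nondecreasing on $[x,\infty)$, and the value of this ratio at $y=x$ is $\Pi(x)$. Hence $\rho=\psi/w$ is nondecreasing on $[1,\infty)$, and
$$\rho(y)\ge\Pi(x)Q_m(y)>\Pi(x)Q_m(x)>0\qquad(y\ge1).\tag{3.7}$$

Next apply Lemma 1, with $Q(t)=t-e$, to $P_m(\lambda,x)-\varphi(e)$, regarded as a polynomial in $\lambda$ alone. This gives
$$\varphi(t)=\varphi(e)+(e-t)A(t),\qquad A(t)=\int\frac{\rho\,d\sigma}{y-t}.\tag{3.8}$$
Differentiating,
$$\varphi'(t)=-\int_1^\infty\frac{\psi\,\tau\,dy}{(y-t)^2}<0,\tag{3.9}$$
which proves (i).

*Step 3: the signs.* By (3.7) and Step 1,
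$$A(x)>Q_m(x)\Pi(x)E_0(x)\ge Q_m(x)E(x).$$
Since $\varphi(x)=u_m(x)$, formulas (3.6) and (3.8) give
$$\varphi(x)=(e-x)Q_m(x)E(x),\qquad\varphi(e)=(e-x)\big(Q_m(x)E(x)-A(x)\big).\tag{3.10}$$
These two numbers have opposite signs. Thus the decreasing function $\varphi$ vanishes strictly between $x$ and $e$, and so $\varphi(0)>0>\varphi(1)$. This is (ii) for $j=0,1$.

For $1\le j\le m-1$, definition (3.2) gives
$$P_m((j+1)^2\pi^2,x)=P_m((j-1)^2\pi^2,x)-2\pi^2j\,P_{m-1}(j^2\pi^2,1-x).$$
By induction on $j$ and by (ii) for $m-1$, both contributions on the right have the sign $(-1)^{j+1}$. This proves (ii).

*Step 4: monotonicity.* Let $m<s$, so that $e=1$. Then $g_m>0$ by (3.6), and
$$\frac{\varphi(t)}{g_m(t)}=\left(1-\frac{|\varphi(1)|}{\varphi(t)-\varphi(1)}\right)\frac{A(t)}{E_0(t)}\,\frac{E_0(t)}{E(t)}.$$
All three factors are positive for $t\le x$, because $\varphi(t)\ge\varphi(x)>0$. The first is decreasing by (3.9), and the third is nonincreasing by Step 1. The second is nonincreasing because $\rho$ is nondecreasing:
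$$A'E_0-AE_0'=\frac12\iint\big(\rho(y)-\rho(y')\big)\Big(\frac1{y-t}-\frac1{y'-t}\Big)\frac{d\sigma(y)\,d\sigma(y')}{(y-t)(y'-t)}\le0 .$$
This proves (iii). ∎

By (ii), for $0<x<1$ the polynomial $P_s(\cdot,x)$ has exactly one root in each interval
$$\big((l-1)^2\pi^2,\ l^2\pi^2\big),\qquad1\le l\le s.\tag{3.11}$$
By continuity, for $x=0$ and $x=1$ its roots lie in the corresponding closed intervals.

### 3.4. A focus on the lowest eigenvalue function

**Proposition 2.** *For $0\le x\le1$, the smallest root of $P_s(\cdot,x)$ lies in $[S_{r_s}(x),\Lambda(x)]$.*

*Proof.* By continuity we may assume $0<x<1$. We keep the notation of the preceding proof, with $m=s$, $e=0$ and $r=r_s$. The zero of $\varphi$ lies in $(0,x)$, which gives the upper bound.

Choose $t\in(0,x)$ with $\Lambda(t)=S_r(x)$. We must show that $\varphi(t)\ge0$. By (3.10), the bound $E\le\Pi E_0$, and the first inequality in (3.7),
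$$-\varphi(x)\le x^{r+1}\Pi(x)E_0(x)\le\int_1^\infty\Big(\frac xy\Big)^{r+1}\frac{\psi\,\tau\,dy}{y-x}.$$
Integrating (3.9) from $t$ to $x$, we deduce
$$\varphi(t)\ge\int_1^\infty\chi\,\psi\,\frac{\tau\,dy}{y-x},\qquad\chi(y)=\frac{x-t}{y-t}-\Big(\frac xy\Big)^{r+1}.\tag{3.12}$$
Lemma 1, applied to the polynomials $\lambda$ and $\lambda-S_r(x)$, gives
$$2\int_1^\infty\chi\,\frac{\tau\,dy}{y-x}=\big(\Lambda(x)-\Lambda(t)\big)-\big(\Lambda(x)-S_r(x)\big)=0.\tag{3.13}$$

The sign of $\chi(y)$ is that of $(x-t)(y/x)^{r+1}-(y-t)$. This function is strictly convex, vanishes at $y=x$, and tends to $+\infty$. Hence there is $y_0\ge1$ such that $\chi\le0$ on $(1,y_0)$ and $\chi\ge0$ on $(y_0,\infty)$.

By Proposition 1(i), $\psi$ is nondecreasing, so $\chi\,(\psi-\psi(y_0))\ge0$. Together with (3.12) and (3.13), this yields $\varphi(t)\ge0$. ∎

### 3.5. From the polynomial to the symbol

*Proof of Theorem 1(a), (b).* Put $z=e^{i\theta}$ and $x=\sin^2(\theta/2)=(2-z-z^{-1})/4$. Let $\lambda_1,\dots,\lambda_s$ be the roots of $P_s(\cdot,x)$.

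The $j$th elementary symmetric function of these roots is a real polynomial in $x$ of degree at most $j$. Therefore the coefficients of $\prod_l(\xi-z\lambda_l)$ are real polynomials in $z$. Its companion matrix $\Gamma(z)$ is thus a real matrix polynomial, and
$$V\Gamma=\operatorname{diag}(z\lambda_l)\,V,\qquad V=\big[(z\lambda_l)^j\big]_{1\le l\le s,\ 0\le j<s}.$$

For $|z|=1$ the roots are real, so
$$(V^*V)_{ij}=z^{j-i}\sum_l\lambda_l^{i+j}.$$
This is a Laurent polynomial with real coefficients. By (3.11), $V^*V$ is positive definite for $z\ne\pm1$. Let $V^*V=Y^*Y$ be its real Fejér–Riesz factorization, and define
$$f=z^{-1}\,Y\Gamma Y^{-1}.$$

For $|z|=1$ and $z\ne\pm1$, the matrix $VY^{-1}$ is unitary, and
$$f=(VY^{-1})^{-1}\operatorname{diag}(\lambda_l)\,(VY^{-1}).$$
So $f$ is Hermitian there, with eigenvalues $\lambda_l\in[0,\pi^2s^2]$. Since $f$ is rational and bounded on the circle, it has no poles on the circle. As $Y$ is invertible in the open disk, $zf$ is analytic on the closed disk.

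The Fourier coefficients of $f$ are therefore real, and they vanish for indices below $-1$. Since $f$ is Hermitian, they also vanish for indices above $1$. Hence $f\in\mathcal F_s$. A second application of the Fejér–Riesz theorem gives (2.1).

Part (b) now follows from (3.11), and the inequalities in (a) from Proposition 2. The order follows from $\theta^2-S_{r_s}(x)=O(\theta^{s(s+1)+2})$. ∎

### 3.6. The other eigenvalue functions and the conditioning

For $f\in\mathcal F_s$, consider the even entire function
$$U(\zeta)=\det\big(f(\zeta)-\zeta^2I\big).$$
Since $\omega_l(\theta)\equiv\pm\theta$ modulo $2\pi$,
$$U(\omega_l(\theta))=\prod_{j=1}^s\big(\lambda_j(\theta)-\omega_l(\theta)^2\big).\tag{3.14}$$

*Proof of Theorem 1(c).* By (a) and (b), any finite set of values of $s$ can be absorbed into $C$. So let $s$ be large.

By (b) and Bernstein's inequalities, $\|f(\zeta)\|\le\pi^2s^2e^{|\operatorname{Im}\zeta|}$. Hence $|U|\le(11s^2e^s)^s$ on $|\zeta|=s$. By (3.5), $U$ vanishes at $0$ to order greater than $s^2$. The Schwarz lemma gives
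$$\delta^3:=\max_{0\le\omega\le s/3}|U(\omega)|\le(11s^2)^s(e/3)^{s^2}\le e^{-cs^2}.$$

Let $l\le\lceil s/10\rceil$, so that $l\pi\le s/3$. First let $\theta\in[\delta,\pi-\delta]$. By (b), the factors in (3.14) with $j=l\pm1$ have modulus at least $\delta$, and those with $|j-l|\ge2$ have modulus at least $1$. Therefore $|\lambda_l-\omega_l^2|\le\delta$.

Both $\lambda_l$ and $\omega_l^2$ are Lipschitz in $\theta$ with constant at most $\pi^2s^2$. For $\lambda_l$ this follows from Bernstein's bound on $f'$. Extending the estimate to all $\theta\in[0,\pi]$, we obtain
$$\varepsilon(f)\le(1+2\pi^2s^2)\,\delta\le Ce^{-cs^2}.$$

For the relative error there are three cases.

- If $2\le l\le\lceil s/10\rceil$, use the bound just proved and $\omega_l\ge\pi$.
- If $l>\lceil s/10\rceil$, part (b) bounds the relative error by $(2l-1)/(l-1)^2\le C/s$.
- If $l=1$, use (a), together with $4x\le\theta^2$ and $a_j=O(j^{-3/2})$:
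$$0\le\theta^2-\lambda_1\le x\sum_{j>r_s}a_j\le C\theta^2/s .\qquad∎$$

*Proof of Theorem 1(d).* Parts (a) and (b) give
$$4\sin^2(\theta/2)\,I\le f(\theta)\le\pi^2s^2I .$$
Passing to Toeplitz matrices preserves these inequalities. The smallest eigenvalue of the scalar matrix $T_n(4\sin^2(\theta/2))$ is $4\sin^2\frac{\pi}{2(n+1)}\ge4/(n+1)^2$. So the spectrum of $T_n(f)$ lies in $[4/(n+1)^2,\pi^2s^2]$.

Up to a permutation, $T_n(f^{[k]})$ is a Kronecker sum of $k$ copies of $T_n(f)$. Both endpoints are therefore multiplied by $k$, and their ratio is unchanged. ∎

### 3.7. The barriers

*Proof of Theorem 2(a).* The coefficient of $\lambda^j$ in $\det(f(\theta)-\lambda I)$ is a real, even trigonometric polynomial of degree at most $s-j$. Hence
$$\det(f(\theta)-\lambda I)=P_s(\lambda,\sin^2(\theta/2))$$
for some $P_s\in\mathcal P_s$. For this polynomial, again put $P_{m-1}=WP_m$ and $u_m=u_{P_m}$. Then $P_0=2^ss!>0$.

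Suppose that $q>s^2+3s-4$. Then $(q+2)/2>d_s-1$, so $u_s$ has a zero of order at least $d_s$ at the origin. By Lemma 2, the order is exactly $d_s$.

If $f(0)=0$, nonnegativity gives $f(\theta)=O(\theta^2)$. The other $s-1$ factors of the determinant would then raise the order of $u_s$ above $d_s$. Hence $\lambda_s(0)>0$. Since $\lambda_s$ is continuous and bounded, $\lambda_s(\omega)=\omega^2$ for some $\omega>0$. Thus
$$U\text{ has a zero in }(0,\infty).\tag{3.15}$$

On the other hand, repeated use of Lemma 2 shows that $u_m$ has exactly $d_m$ zeros in $(-\infty,1]$, all of them negative when $m<s$. Let $\widetilde Q_m$ be the monic polynomial with these zeros. We claim that
$$(-1)^mu_m/\widetilde Q_m>0\quad\text{on }(-\infty,1).$$
This is clear for $m=0$. If it holds for $m-1$, then
$$d\sigma=(-1)^{m-1}\frac{u_{m-1}(1-y)}{\widetilde Q_{m-1}(1-y)}\,\frac{\tau\,dy}{\widetilde Q_m(y)}$$
is a positive measure with finite moments up to order $2d_{m-1}$. By (3.4), $\widetilde Q_{m-1}(1-y)$ is its orthogonal polynomial of degree $d_{m-1}$. Formula (3.3) and Lemma 3 then prove the claim for $m$.

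Now put $U_m(\omega)=(-1)^mP_m(\omega^2,\sin^2(\omega/2))$. This function is even. It is positive on $(0,\pi]$, by the claim and because $u_m(1)\ne0$. By (3.2),
$$U_m(\omega+\pi)=U_m(\omega-\pi)+2\pi\omega\,U_{m-1}(\omega).$$
Starting from $U_0>0$ and proceeding interval by interval, we find $U_m>0$ on $(0,\infty)$ for every $m$. Since $U_s=(-1)^sU$, this contradicts (3.15). ∎

*Proof of Theorem 2(b).* We may assume $\epsilon=\varepsilon(f)\le1$. Put $B=\max_\theta\det(f(\theta)+I)$.

For complex $\lambda$ and real $\theta$ we have $|\lambda_j(\theta)-\lambda|\le(1+\lambda_j(\theta))\max(1,|\lambda|)$. For fixed $\lambda$, the function $\det(f(\theta)-\lambda I)$ is a trigonometric polynomial of degree at most $s$. Bernstein's inequalities therefore give
$$|U(\zeta)|\le B\max(1,|\zeta|)^{2s}e^{s|\operatorname{Im}\zeta|}\le Be^{Cs^2}\qquad(|\zeta|\le4\pi s).$$
For real $\omega$ with $|\omega|\le\pi s/10$, one factor in (3.14) has modulus at most $\epsilon$, so $|U(\omega)|\le\epsilon Be^{Cs^2}$. The two-constants theorem yields
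$$|U(\zeta)|\le\epsilon^\gamma Be^{Cs^2}\qquad(|\zeta|\le2\pi s).\tag{3.16}$$

By Bernstein's bound on the derivative, there is $\theta\in[\frac1{2s},\pi-\frac1{2s}]$ with $\det(f(\theta)+I)\ge B/2$. The nodes $\omega_l(\theta)^2$, $1\le l\le s+1$, lie in $[0,4\pi^2s^2]$ and are at least $2\pi/s$ apart. Interpolate the polynomial $\lambda\mapsto\det(f(\theta)-\lambda I)$ at these nodes, and evaluate it at $\lambda=-1$:
$$B/2\le(s+1)(Cs^3)^s\max_{l\le s+1}|U(\omega_l(\theta))|.$$
With (3.16), this gives $\epsilon^\gamma\ge e^{-Cs^2}$. ∎

## 4. Consistency and examples

### 4.1. Consistency

The order in Theorem 1 is a true order of consistency, for suitably defined local unknowns. Let $f$ be the symbol of Theorem 1, and put $q=s(s+1)$.

By Theorem 1(b), zero is a simple eigenvalue of $f(0)$. Near $t=0$, the matrix $f(-it)=f_{-1}e^{-t}+f_0+f_1e^t$ therefore has an analytic eigenvector with real Taylor coefficients and eigenvalue $-t^2+O(t^{q+2})$. Let $v(t)$ be its Taylor polynomial of degree $q+1$, scaled so that $|v(0)|=1$. On cells of length $h$, define
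$$(I_hu)_j=\big(v(h\partial_x)u\big)(jh)\in\mathbb R^s .$$
Since $(f(-it)+t^2I)v(t)=O(t^{q+2})$, the identity $KI_hu=-h^2I_hu''$ holds for polynomials of degree at most $q+1$. For smooth $u$, Taylor's theorem gives
$$h^{-2}KI_hu=I_h(-u'')+O(h^q).$$

Now let $u$ be smooth and periodic with $u-u''=g$, and solve $(I+h^{-2}K)\mathbf u=I_hg$. Because $K\ge0$, we obtain $\mathbf u-I_hu=O(h^q)$ in the discrete $L^2$ norm. Tensor products give the same result in $k$ dimensions. The constants in this subsection depend on $s$ and $u$.

### 4.2. Small blocks

For $p=1$ the two theorems show that the maximal order is exactly $6$. A simple symbol of this order is
$$f(\theta)=\begin{pmatrix}9x&\frac{5\sqrt5}{2}\,i\sin\theta\\[2pt]-\frac{5\sqrt5}{2}\,i\sin\theta&25-\frac{43}{3}x\end{pmatrix},\qquad x=\sin^2(\theta/2).$$
Its characteristic polynomial is $\lambda^2-(25-\frac{16}{3}x)\lambda+100x-4x^2$. Substituting $\Lambda=4x+\frac43x^2+\frac{32}{45}x^3+\cdots$ leaves $O(x^4)$.

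For $p=2$, a direct computation shows that the eigenvalues of the one-dimensional staggered DG symbol are $4\mu^2$, where
$$16\mu^3-30a\mu^2+(39a^2-60)\mu+60a-15a^3=0,\qquad a=\sin(\theta/2).$$
This gives $\lambda_1=\theta^2-\frac{43}{537600}\theta^8+\cdots$, which is order $6$. Theorem 1 gives order $12$ with the same stencil and block size, and Theorem 2 excludes orders above $14$.

## 5. Conclusions

The block structure of the staggered DG pressure matrix allows an order of accuracy that is quadratic in $p$. For $p\ge1$, the maximal order in $\mathcal F_{p+1}$ lies between $p^2+3p+2$ and $p^2+5p$, and the best error on the lowest tenth of the spectrum is $e^{-\Theta(p^2)}$. This accuracy is compatible with a condition number $O((p+1)^2n^2)$, uniformly in $p$, $n$ and the dimension.

We have not determined the exact maximal order for $p\ge2$. The barriers concern one-dimensional symbols, and hence operators of the form (2.2); general multidimensional blocks are not covered. The new symbols are not derived from a piecewise polynomial Galerkin method. Boundary closures, variable coefficients and convective terms of matching order would need further constructions.
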